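# Distributed Power Control with QoS Constraints and RF Energy Harvesting: Sharp Equilibrium Conditions for Rank-One Direct Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which each pair of a power-splitting interference channel minimizes its own transmit power, subject to a signal-to-interference-plus-noise ratio (SINR) target and an energy harvesting (EH) target. For single-antenna nodes, Chen *et al.* stated that a unique Nash equilibrium (NE) exists if and only if the normalized interference matrix has spectral radius $\rho<1$. We show that uniqueness can fail at low SINR targets, and we find the sharp replacement. Let $\gamma_1\le\gamma_2$ be the two smallest SINR targets and let $\rho<1$. The NE is unique if $\rho^2\le\gamma_1\gamma_2$, and best responses converge to it if $\rho^2\le\gamma_1\min\{1,\gamma_2\}$. Neither threshold can be raised.

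We then let multi-antenna pairs choose their beamformers. For rank-one direct channels, we give a necessary and sufficient condition for existence. Under this condition, if receivers combine before splitting, uniqueness holds for all channels and EH targets exactly when $\gamma_1\gamma_2\ge1$. The price of anarchy relative to the same transmit beams is then at most $1+1/\gamma_1$ for any targets, and this is tight. If receivers combine after splitting, we characterize the channels that give uniqueness for all noise levels and EH targets. For rank-two direct channels, deciding whether a pure NE exists is NP-hard, even under arbitrarily weak interference.

**Index Terms.** Wireless information and power transfer, interference channel, beamforming, Nash equilibrium, price of anarchy.

## I. Introduction

In simultaneous wireless information and power transfer (SWIPT), one radio frequency (RF) signal feeds both a decoder and an energy harvester. Interference hurts the first and helps the second. A selfish transmitter in an interference channel (IFC) may therefore answer stronger interference by raising its power or by lowering it. This removes the monotonicity on which classical power control [1] depends.

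Cooperative power minimization under SINR and EH constraints was studied in [2], [3] for multiple-input single-output (MISO) IFCs, and in [4] for multiple-input multiple-output (MIMO) IFCs. Power minimization games without EH were considered in [5], [6], and a MIMO rate game with an EH requirement in [7]. The closest work is that of Chen, Ma, Lin, Li and Vucetic [8], who introduced the present game for the single-input single-output (SISO) IFC. Their main result states that an NE exists if and only if $\rho<1$, and that it is then unique and reached by best-response dynamics. They left the game with transmit and receive beamforming open, and they assessed efficiency by simulation. We are not aware of later work settling either question.

The SISO case is itself unfinished. The contraction argument in [8, Appendix B] bounds the absolute slope of a normalized best response by the SINR target $\gamma_n$. That slope lies in $(-1,\gamma_n)$ and can approach $-1$, so the argument needs all targets to be at least 0 dB. Section IV gives a network with $\rho=1/2$ and three equilibria.

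Our *contributions* are as follows. Items (1)–(4) assume rank-one direct channels, which covers every network in which each pair has a single antenna at one of its ends.

**(1)** We prove a necessary and sufficient condition for existence, valid for all SINR targets and antenna numbers.

**(2)** For receivers that combine before splitting, we show that existence always implies uniqueness exactly when $\gamma_1\gamma_2\ge1$. For single-antenna receivers we find the sharp spectral thresholds for uniqueness and for best-response convergence. A relaxed distributed iteration converges in both uniqueness regions.

**(3)** For receivers that combine after splitting, we give a necessary and sufficient condition on the channels for uniqueness at all noise levels and EH targets.

**(4)** For receivers that combine before splitting, we show that the worst-case price of anarchy, relative to the same transmit beams, is $1+1/\gamma_1$.

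**(5)** We prove that deciding existence is NP-hard for rank-two direct channels. Unless P = NP, the general MIMO game thus has no existence criterion that can be checked in polynomial time.

## II. System Model and Game Formulation

This section introduces the two receiver architectures and the game.

### A. System Model

There are $N\ge2$ pairs, indexed by $\mathcal N=\{1,\dots,N\}$. The channel matrix from source $m$ to destination $n$ is $\mathbf H_{mn}$. Source $n$ sends one stream with power $p_n$ along a unit vector $\mathbf v_n$. Destination $n$ uses a unit receive filter $\mathbf u_n$ and sends a fraction $\alpha_n$ of the power to its harvester. The gains seen by the decoder and by the harvester are, respectively,

$$
G_{mn}=|\mathbf u_n^H\mathbf H_{mn}\mathbf v_m|^2,\qquad
W_{mn}=\begin{cases}G_{mn}&\text{(RF combining)},\\ \|\mathbf H_{mn}\mathbf v_m\|^2&\text{(baseband combining)}.\end{cases}
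$$

In *RF combining* the filter precedes the splitter. In *baseband combining* it follows the splitter, as in [4]. A single-antenna destination is of both types.

With antenna noise power $\delta_n^2\ge0$, baseband noise power $\sigma_n^2>0$ and conversion efficiency $\eta>0$, the SINR and the harvested energy are

$$
\mathrm{SINR}_n=\frac{p_nG_{nn}}{X_n+\delta_n^2+\sigma_n^2/(1-\alpha_n)},\qquad E_n=\eta\alpha_nT_n, \tag{1}
$$

where $X_n=\sum_{m\ne n}p_mG_{mn}$ and $T_n=\sum_{m}p_mW_{mn}$. For SISO links this is the model of [8].

### B. Game Formulation

Pair $n$ has an SINR target $\gamma_n>0$ and an EH target $\mathcal E_n>0$. We put $Y_n=\mathcal E_n/\eta$ and label the pairs so that

$$\gamma_1\le\gamma_2\le\dots\le\gamma_N .$$

The game has the following elements.

- *Players:* the pairs in $\mathcal N$.
- *Actions:* $(p_n,\mathbf v_n,\mathbf u_n,\alpha_n)$ with $p_n\ge0$ and $0\le\alpha_n<1$.
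- *Costs:* the powers $p_n$.

Given the other actions, pair $n$ solves

$$
\min\ p_n\quad\text{s.t.}\quad \mathrm{SINR}_n\ge\gamma_n,\quad \alpha_nT_n\ge Y_n. \tag{2}
$$

An NE is a profile of pure actions that solves (2) for every $n$. Since beamformers have arbitrary phases, we identify equilibria that have the same power vector $\mathbf p$. Vector inequalities are componentwise.

## III. Existence and Uniqueness of the NE

We first find the best responses, and then treat existence, uniqueness and efficiency. In Sections III-A to III-D, **every $\mathbf H_{nn}$ has rank one**, and the cross channels are arbitrary. Section III-E considers higher rank.

### A. The Best Response Strategy

Let $\hat{\mathbf v}_n$ be the right singular vector of $\mathbf H_{nn}$ for its nonzero singular value. The constraints in (2) force $p_n>0$ and involve $(p_n,\mathbf v_n)$ only through $p_n|\hat{\mathbf v}_n^H\mathbf v_n|^2$. Every best response therefore uses $\hat{\mathbf v}_n$, up to phase. We fix these beams and write

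$$\mathbf h_{mn}=\mathbf H_{mn}\hat{\mathbf v}_m,\qquad c_n=\gamma_n\sigma_n^2,\qquad Z_n=p_nG_{nn}-\gamma_n(X_n+\delta_n^2).$$

The next statement extends the computation in [8, Proposition 1].

**Proposition 1.** *For a filter with $G_{nn}>0$, some $\alpha_n$ satisfies the constraints in (2) if and only if*

$$Z_n>0\quad\text{and}\quad \frac{c_n}{Z_n}+\frac{Y_n}{T_n}\le1. \tag{3}$$

*This is equivalent to $p_n\ge b_n(\mathbf p,\mathbf u_n)$, with equality corresponding to equality, where*

$$
b_n=\frac12\left(a_n+\tilde a_n+\sqrt{(a_n-\tilde a_n)^2+\frac{4c_nY_n}{G_{nn}W_{nn}}}\right), \tag{4}
$$

$$
a_n=\frac{\gamma_n(X_n+\delta_n^2+\sigma_n^2)}{G_{nn}},\qquad
\tilde a_n=\frac{Y_n-\sum_{m\ne n}p_mW_{mn}}{W_{nn}} .
$$

*The best response power $\mathcal B_n(\mathbf p)=\min_{\mathbf u_n}b_n(\mathbf p,\mathbf u_n)$ is attained and is continuous in $\mathbf p$.*

*Under RF combining, $b_n=\varphi_n(X_n)/G_{nn}$ for a smooth function $\varphi_n(X)>\gamma_nX$ that does not depend on the filter. Its slope is*

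$$
\varphi_n'=(1-\theta_n)\gamma_n-\theta_n\in(-1,\gamma_n),\qquad
\frac{\theta_n}{1-\theta_n}=\frac{Z_n-c_n}{T_n-Y_n}>0, \tag{5}
$$

*where $Z_n$ and $T_n$ are evaluated at $p_n=b_n$.*

*Proof:* See Appendix A. ∎

The equilibria are the fixed points of $\mathcal B=(\mathcal B_n)_{n\in\mathcal N}$, and their splitting ratios are $\alpha_n=Y_n/T_n$. To evaluate $\mathcal B_n$, a pair needs only its own parameters, its direct channel and its interference covariance.

We consider two iterations.

- *Best-response dynamics:* $\mathbf p\leftarrow\mathcal B(\mathbf p)$ in every round.
- *Relaxed dynamics:* pairs $2,\dots,N$ best respond in every round. Pair 1, which has the smallest SINR target, moves only in rounds $k^2$, $k=1,2,\dots$, when it sets $p_1\leftarrow p_1+(\mathcal B_1(\mathbf p)-p_1)/k$.

The second iteration applies Mann's averaging [9] to one player.

### B. Existence of NE

We use Brouwer's theorem and the index formula of degree theory in the following form.

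**Theorem 1** (see [10, Ch. 6]). *A continuous map $f$ of a compact box $\mathcal Q\subset\mathbb R^N$ into itself has a fixed point. Suppose also that $f$ is $C^1$ near $\mathcal Q$, maps $\mathcal Q$ into its interior, and has $\det(\mathbf I-f'(\mathbf p))\neq0$ at every fixed point. Then the fixed points are finite in number, and the signs of these determinants sum to one.*

For a filter profile $\mathbf u=(\mathbf u_n)$ with all $G_{nn}>0$, define

$$
[\boldsymbol\Omega(\mathbf u)]_{n,m}=\begin{cases}0,&m=n,\\ \gamma_nG_{mn}/G_{nn},&m\ne n,\end{cases}
\qquad \rho_\star=\inf_{\mathbf u}\rho(\boldsymbol\Omega(\mathbf u)),
$$

where $\rho(\cdot)$ is the spectral radius. For single-antenna destinations, $\boldsymbol\Omega$ is a fixed matrix and $\rho_\star=\rho(\boldsymbol\Omega)$.

**Proposition 2.** *Under either architecture, an NE exists if and only if $\rho_\star<1$.*

*Proof:* At an NE all $Z_n$ are positive. Thus $\mathbf p>\mathbf 0$ and $\boldsymbol\Omega(\mathbf u)\mathbf p<\mathbf p$, which gives $\rho(\boldsymbol\Omega(\mathbf u))<1$.

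Conversely, fix $\mathbf u$ with $\rho(\boldsymbol\Omega(\mathbf u))<1$. From (4),

$$
\max\{a_n,\tilde a_n\}<b_n\le\max\{a_n,\tilde a_n\}+\sqrt{c_nY_n/(G_{nn}W_{nn})}. \tag{6}
$$

Hence $\boldsymbol\ell<\mathcal B(\mathbf p)\le\boldsymbol\Omega(\mathbf u)\mathbf p+\mathbf d$ for all $\mathbf p\ge\mathbf 0$, where $\ell_n=c_n/\|\mathbf h_{nn}\|^2$ and $\mathbf d>\mathbf 0$ is constant. Put $\bar{\mathbf p}=(\mathbf I-\boldsymbol\Omega(\mathbf u))^{-1}\mathbf d$. For every $\lambda>1$, the map $\mathcal B$ sends $[\mathbf 0,\lambda\bar{\mathbf p}]$ into the interior of

$$\mathcal Q=[\boldsymbol\ell,\lambda\bar{\mathbf p}]. \tag{7}$$

Theorem 1 gives a fixed point. ∎

The condition $\rho_\star<1$ is the classical feasibility condition for joint power control and receive beamforming [11]. The proof also shows that every NE lies in $\mathcal Q$. For any starting point and large enough $\lambda$, both iterations stay in $\mathcal Q$ after the first round.

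### C. Uniqueness of NE

We begin with RF combining, which includes the setting of [8].

**Proposition 3.** *Assume RF combining and $\rho_\star<1$.*

*(a) The NE is unique, and the relaxed dynamics converges to it from every starting point, under either of the following conditions:*

- *(U1) $\gamma_1\gamma_2\ge1$;*
- *(U2) all destinations have one antenna and $\rho_\star^2\le\gamma_1\gamma_2$.*

*(b) The best-response dynamics converges geometrically to the NE from every starting point under either of the following conditions:*

- *(B1) $\gamma_1\ge1$;*
- *(B2) all destinations have one antenna and $\rho_\star^2\le\gamma_1\min\{1,\gamma_2\}$.*

*(c) These thresholds are sharp. Fix any $N$, SINR targets and noise levels, and any $r\in(0,1)$. If $r^2>\gamma_1\gamma_2$, some SISO network with $\rho_\star=r$ has several equilibria for suitable EH targets. If $r^2>\gamma_1\min\{1,\gamma_2\}$, some such network has a nonconvergent best-response trajectory for suitable EH targets.*

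*Proof:* See Appendix B. ∎

Thus the assertion "a unique NE exists if and only if $\rho_\star<1$" holds for all channels and EH targets precisely when $\gamma_1\gamma_2\ge1$. The argument of [8] covers the SISO case of (B1).

We next ask which individual channels guarantee uniqueness. We answer this for baseband combining, and so in particular for single-antenna destinations. Here $W_{mn}=\|\mathbf h_{mn}\|^2$ is constant. Let $\mathbf F$ have zero diagonal and entries $[\mathbf F]_{n,m}=W_{mn}/W_{nn}$ for $m\ne n$.

Put $\mathbf R_n=\sum_{m\ne n}p_m\mathbf h_{mn}\mathbf h_{mn}^H$. The least power that meets the SINR target at total noise level $\nu>0$ is

$$
J_n(\mathbf p,\nu)=\frac{\gamma_n}{\mathbf h_{nn}^H(\mathbf R_n+\nu\mathbf I)^{-1}\mathbf h_{nn}}. \tag{8}
$$

It is attained by the minimum mean square error (MMSE) filter $\mathbf u_n\propto(\mathbf R_n+\nu\mathbf I)^{-1}\mathbf h_{nn}$.

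Call positive vectors $(\mathbf p,\boldsymbol\nu)$ an *operating point* if $p_n=J_n(\mathbf p,\nu_n)$ for all $n$. Let $\mathcal U$ be the set of MMSE filter profiles at operating points. This set is defined by the problem without EH, and depends only on the channels and the SINR targets. For $S\subseteq\mathcal N$, let $\mathbf K_S(\mathbf u)$ take its rows in $S$ from $\mathbf I+\mathbf F$ and its other rows from $\mathbf I-\boldsymbol\Omega(\mathbf u)$.

**Proposition 4.** *Assume baseband combining and $\rho_\star<1$. The NE is unique for all noise levels and EH targets if and only if*

$$\det\mathbf K_S(\mathbf u)\ge0\qquad\text{for all }S\subseteq\mathcal N,\ \mathbf u\in\mathcal U. \tag{9}$$

*Moreover:*

*(a) For single-antenna destinations, (9) consists of $2^N$ explicit inequalities. For any fixed noise levels, it is necessary and sufficient for uniqueness at all EH targets.*

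*(b) If in addition $G_{mn}=G_{nm}$ for all $m,n$, then (9) holds if and only if the matrix $[G_{mn}]$ is positive semidefinite.*

*(c) For $N=2$ and any antenna numbers, (9) is equivalent to $W_{12}W_{21}\le W_{11}W_{22}$.*

*Proof:* See Appendix C. ∎

Principal-minor criteria for uniqueness appear in the circuit theory of Sandberg and Willson [12]. Eigenvalue and principal-minor criteria are also known for network games with truncated linear best responses [13], [14]. In our game a best response can both rise and fall, and the filter varies with the powers. This is why (9) mixes the rows of two matrices.

### D. Efficiency of NE

The simulations in [8] found the NE to be nearly optimal. The following bound quantifies this for every network size and does not require uniqueness.

**Proposition 5.** *Assume RF combining. Let $\mathbf p$ be an NE. Let $\mathbf q$ be any power vector that meets all constraints with the beams $\hat{\mathbf v}_n$ and some filters and splitting ratios. Then*

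$$p_n<\left(1+\frac1{\gamma_1}\right)q_n\qquad\text{for all }n .$$

*For any $N$ and SINR targets, the supremum over SISO instances of the ratio of total NE power to minimum feasible total power equals $1+1/\gamma_1$.*

*Proof:* The inequality follows from (10) in Appendix B, since $\mathbf q\ge\mathcal B(\mathbf q)$.

For tightness, take $G_{nn}=1$, $G_{21}=1/\epsilon$ and all other cross gains zero. Let $\delta_n=0$ and $\sigma_n^2=\epsilon^2$ for all $n$. Let $Y_1=1$ and $Y_n=\epsilon^2$ for $n\ge2$. At the NE, $p_n=(1+\gamma_n)\epsilon^2$ for $n\ge2$, so $p_1>1-(1+\gamma_2)\epsilon$.

Now raise the power of source 2 to $\epsilon/(1+\gamma_1)$, with $\epsilon$ small. Then $X_1=1/(1+\gamma_1)$, and by (6) source 1 needs only $\gamma_1/(1+\gamma_1)+O(\epsilon)$. The other sources use $O(\epsilon)$ in total. Let $\epsilon\to0$. ∎

### E. Direct Channels of Higher Rank

When the direct channel has rank two, the best transmit beam depends on the interference. Feasibility then no longer implies existence.

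**Proposition 6.** *Fix a rational $\epsilon\in(0,1/40]$ and either architecture. Deciding whether an NE exists is NP-hard, even when every node has two antennas and, for all $n$,*

$$\mathbf H_{nn}=\mathbf I,\quad\gamma_n=2,\quad\delta_n=0,\quad\sigma_n^2=Y_n=1,\quad\sum_{m\ne n}\|\mathbf H_{mn}\|_2^2\le5\epsilon^2 .$$

*Proof:* See Appendix D. ∎

In these instances, any beams with $\mathbf u_n=\mathbf v_n$ give $\rho(\boldsymbol\Omega)\le10\epsilon^2$, so the constraints can always be met. The difficulty therefore differs from the known hardness of cooperative MIMO transceiver design [15].

## IV. Numerical Results

The following examples are exact and can be checked by substitution in (3).

First take two SISO pairs with direct gains $1$, cross gains $2$, $\gamma_n=1/4$, $\delta_n=0$, $\sigma_n^2=8$ and $Y_n=168$. Then $\rho_\star=1/2$, and each row below is an NE.

| $(p_1,p_2)$ | $(Z_1,Z_2)$ | $(T_1,T_2)$ | $(\alpha_1,\alpha_2)$ |
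|---|---|---|---|
| $(75,50)$ | $(50,\ 25/2)$ | $(175,200)$ | $(24/25,\ 21/25)$ |
| $(60,60)$ | $(30,30)$ | $(180,180)$ | $(14/15,\ 14/15)$ |
| $(50,75)$ | $(25/2,\ 50)$ | $(200,175)$ | $(21/25,\ 24/25)$ |

This contradicts [8, Proposition 3]. Zero antenna noise is not essential. With $\delta_n^2=7$, $\sigma_n^2=1$ and $Y_n=48$, both $(21,14)$ and $(14,21)$ are equilibria.

Next take two single-antenna sources and two baseband-combining destinations, with $\mathbf h_{nn}=(1,0)^T$ and $\mathbf h_{12}=\mathbf h_{21}=(0,\sqrt2)^T$. Let $\delta_n=0$, $\sigma_n^2=1/\gamma_n$ and $Y_n=10$. The optimal filters remove all interference, so $\rho_\star=0$. Yet $(6,3)$, $(3,6)$ and $(13/3,13/3)$ are equilibria for any SINR targets. Condition (U1) therefore does not carry over to baseband combining.

Finally, in any SISO network whose targets are all at least 10 dB, Proposition 5 limits the excess power of every source to 10%.

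## V. Conclusion

For rank-one direct channels, the SWIPT power minimization game has an NE exactly when its SINR targets are feasible with the selfish transmit beams. Uniqueness is a separate matter. Under RF combining its worst-case threshold is set by the two smallest SINR targets, and under baseband combining it is governed by the determinants in (9). For rank-two direct channels, deciding existence is NP-hard. Our convergence and efficiency results concern RF combining and single-antenna destinations. Whether a distributed iteration converges whenever (9) holds remains open.

## Appendix A: Proof of Proposition 1

The constraints in (2) read $(1-\alpha_n)Z_n\ge c_n$ and $\alpha_nT_n\ge Y_n$. Eliminating $\alpha_n$ gives (3). In turn, (3) is equivalent to

$$Z_n>c_n,\qquad T_n>Y_n,\qquad (Z_n-c_n)(T_n-Y_n)\ge c_nY_n .$$

Since $Z_n-c_n=G_{nn}(p_n-a_n)$ and $T_n-Y_n=W_{nn}(p_n-\tilde a_n)$, this says that $p_n$ is at least the larger root (4).

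We have $0<1/b_n\le G_{nn}/c_n$. Hence $1/b_n$ extends by zero to filters with $G_{nn}=0$, continuously in $(\mathbf p,\mathbf u_n)$. Its maximum over the unit sphere is positive, attained and continuous in $\mathbf p$.

Under RF combining, (4) shows that $\varphi_n=G_{nn}b_n$ is a smooth function of $X_n$ alone and exceeds $\gamma_nX_n$. It satisfies

$$\bigl(\varphi_n-\gamma_n(X_n+\delta_n^2)-c_n\bigr)(\varphi_n+X_n-Y_n)=c_nY_n .$$

Differentiation gives $(\varphi_n'-\gamma_n)(T_n-Y_n)+(\varphi_n'+1)(Z_n-c_n)=0$, which is (5). ∎

## Appendix B: Proof of Proposition 3

**Step 1: A comparison inequality.** Let $\mathbf p$ be an NE and let $\mathbf q\ge\mathcal B(\mathbf q)$. Let $t=\max_np_n/q_n$ be attained at $i$, and let $t'=\min_np_n/q_n$. We claim that

$$t>1\quad\Longrightarrow\quad\gamma_i(t-1)<1-t'. \tag{10}$$

Evaluate all quantities of pair $i$ with a filter that is optimal against $\mathbf q$. Then (3) holds at $\mathbf q$, and $Z_i(\mathbf p)\ge tZ_i(\mathbf q)>Z_i(\mathbf q)$. If $T_i(\mathbf p)\ge T_i(\mathbf q)$, then (3) would be strict at $\mathbf p$, and pair $i$ could lower its power. Therefore

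$$tq_iG_{ii}+t'X_i(\mathbf q)\le T_i(\mathbf p)<T_i(\mathbf q)=q_iG_{ii}+X_i(\mathbf q).$$

This gives $(t-1)q_iG_{ii}<(1-t')X_i(\mathbf q)$, and in particular $X_i(\mathbf q)>0$. Since $q_iG_{ii}>\gamma_iX_i(\mathbf q)$, (10) follows.

**Step 2: Uniqueness under (U1).** Let $\mathbf p\ne\mathbf q$ be equilibria, ordered so that $t>1$. By (10), $t'<1$, so $t'$ is attained at some $j\ne i$. Exchanging $\mathbf p$ and $\mathbf q$ in (10) gives $\gamma_j(1/t'-1)<1-1/t$. Multiplying the two inequalities yields $\gamma_i\gamma_j<t'/t<1$, contrary to (U1).

**Step 3: Convergence under (B1).** We use the logarithmic metric that underlies the two-sided scalability of Sung and Leung [16]. The values of $X_n$ are bounded over $\mathbf p\in\mathcal Q$ and all filters. If $\gamma_n\ge1$, Proposition 1 gives $X|\varphi_n'(X)|\le\gamma_nX<\varphi_n(X)$. By compactness, $X|\varphi_n'|/\varphi_n\le\mu$ on the relevant interval for some $\mu<1$.

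For $\mathbf p,\mathbf q\in\mathcal Q$, put $D=\max_m|\log(p_m/q_m)|$. For a fixed filter, either $X_n(\mathbf p)=X_n(\mathbf q)=0$ or $|\log(X_n(\mathbf p)/X_n(\mathbf q))|\le D$. Thus $\log b_n$ changes by at most $\mu D$. Minimizing over filters preserves this bound:

$$|\log\mathcal B_n(\mathbf p)-\log\mathcal B_n(\mathbf q)|\le\mu D\qquad\text{whenever }\gamma_n\ge1. \tag{11}$$

Under (B1), $\mathcal B$ is therefore a contraction of $\mathcal Q$.

**Step 4: Uniqueness under (U2) and convergence under (B2).** By (5) and compactness, there is $\kappa\in(0,1)$ with $-\kappa\le\varphi_n'\le\kappa\gamma_n$ throughout $\mathcal Q$. Choose $\hat\rho>\rho_\star$ so close to $\rho_\star$ that $s=\kappa\hat\rho<1$ and the assumed bound on $\rho_\star^2$ holds strictly for $s^2$. The vector $\mathbf w=(\hat\rho\mathbf I-\boldsymbol\Omega)^{-1}\mathbf 1$ is positive and satisfies $\boldsymbol\Omega\mathbf w\le\hat\rho\mathbf w$.

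For $\mathbf p,\mathbf q\in\mathcal Q$, put $z_m=(p_m-q_m)/w_m$. The mean value theorem gives

$$
\frac{\mathcal B_n(\mathbf p)-\mathcal B_n(\mathbf q)}{w_n}=s_n\bar z_n,\qquad
-\frac{s}{\gamma_n}\le s_n\le s,\qquad
\bar z_n=\sum_{m\ne n}\frac{[\boldsymbol\Omega]_{n,m}w_m}{\hat\rho w_n}z_m . \tag{12}
$$

Here $\bar z_n$ is a convex combination of $0$ and the $z_m$ with $m\ne n$.

Suppose that $\mathbf p\neq\mathbf q$ are equilibria, so that $z_n=s_n\bar z_n$. We may assume $z_i=\max_nz_n>0$. If $s_i\ge0$, then $z_i\le sz_i$, which is impossible. Hence $s_i<0$ and $\bar z_i<0$. It follows that $z_j=\min_nz_n<0$ and $z_i\le s|z_j|/\gamma_i$. By symmetry, $|z_j|\le sz_i/\gamma_j$. Since $i\ne j$, we obtain $s^2\ge\gamma_i\gamma_j\ge\gamma_1\gamma_2$, a contradiction under (U2).

Next, put $\mu_n=s/\min\{1,\gamma_n\}$. Then $|s_1|\le\mu_1$, and $|s_n|\le\mu_2\le\mu_1$ for $n\ge2$. Consider the norm

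$$\max\Bigl\{|z_1|/\sqrt{\mu_1},\ \max_{n\ge2}|z_n|/\sqrt{\mu_2}\Bigr\}.$$

Because $\bar z_1$ does not involve $z_1$, (12) shows that $\mathcal B$ has Lipschitz constant at most $\sqrt{\mu_1\mu_2}$ in this norm. Under (B2) this is less than one: $\mu_1\mu_2=s^2$ if $\gamma_1\ge1$, and $\mu_1\mu_2=s^2/(\gamma_1\min\{1,\gamma_2\})$ otherwise. This completes (b).

**Step 5: The relaxed dynamics.** Under (U1), $\gamma_n\ge1$ for all $n\ge2$. Under (U2), $s<1$ and $s^2<\gamma_2^2$, so $\mu_2<1$. In either case, (11) or (12) gives a maximum metric on $\mathcal Q$ in which $\mathcal B_2,\dots,\mathcal B_N$ have a common Lipschitz constant less than one.

With $p_1=x$ frozen, the other powers therefore converge geometrically, uniformly in $x$, to a unique limit $\mathbf q(x)$ that is continuous in $x$. The function $g(x)=\mathcal B_1(x,\mathbf q(x))$ maps $[\ell_1,\lambda\bar p_1]$ continuously into itself. Its fixed points correspond to equilibria, so it has exactly one, $x^\star$. Consequently $g(x)-x$ is positive for $x<x^\star$ and negative for $x>x^\star$.

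Let $x_k$ be the value of $p_1$ just before round $k^2$. It has been frozen for $2k-2$ rounds, so

$$x_{k+1}=x_k+\frac{g(x_k)-x_k+o(1)}{k}.$$

Fix $\epsilon>0$. There is $\zeta>0$ with $|g(x)-x|\ge2\zeta$ whenever $|x-x^\star|\ge\epsilon$. For large $k$, every step is shorter than $\epsilon$. If also $|x_k-x^\star|\ge\epsilon$, the step points toward $x^\star$ and has length at least $\zeta/k$. Since $\sum1/k$ diverges, $x_k$ comes within $\epsilon$ of $x^\star$ and afterwards stays within $2\epsilon$. Hence $p_1\to x^\star$. The Lipschitz bound then forces the other powers to converge to the NE, which completes (a).

**Step 6: Every slope vector occurs.** Consider single-antenna destinations with $\rho_\star<1$ and fixed noise levels. We show that every $\boldsymbol\theta\in(0,1)^N$ arises in (5) at an NE, for suitable EH targets.

For $\boldsymbol\tau\in[1,\infty)^N$, let $\mathbf p(\boldsymbol\tau)$ solve the linear system $Z_n=c_n\tau_n$, $n\in\mathcal N$. Since $(\mathbf I-\boldsymbol\Omega)^{-1}=\sum_{k\ge0}\boldsymbol\Omega^k$, both $\mathbf p(\boldsymbol\tau)$ and $T_n(\boldsymbol\tau)$ are positive and affine in $\boldsymbol\tau$. The map with components

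$$\frac12+\sqrt{\frac14+\frac{\theta_nT_n(\boldsymbol\tau)}{(1-\theta_n)c_n}}$$

grows sublinearly, so it sends a large cube $[1,C]^N$ into itself. At a fixed point, $\tau_n>1$ and $c_n\tau_n(\tau_n-1)/T_n=\theta_n/(1-\theta_n)$.

Set $Y_n=(1-1/\tau_n)T_n$. Then (3) holds with equality, so $\mathbf p(\boldsymbol\tau)$ is an NE. Also $(Z_n-c_n)/(T_n-Y_n)=\theta_n/(1-\theta_n)$, as required.

**Step 7: Sharpness.** Take $G_{nn}=1$, $G_{21}=r/\gamma_1$, $G_{12}=r/\gamma_2$ and all other gains zero. Then $\rho_\star=r$. Regard $f=\mathcal B_1\circ\mathcal B_2$ as a function of $p_1$. At an NE $\mathbf p^\star$,

$$f'(p_1^\star)=\varphi_1'\varphi_2'\,\frac{r^2}{\gamma_1\gamma_2}.$$

By Step 6, the two slopes can be placed anywhere in $(-1,\gamma_1)\times(-1,\gamma_2)$.

If $r^2>\gamma_1\gamma_2$, take both slopes close to $-1$, so that $f'(p_1^\star)>1$. Then $f(x)<x$ just to the left of $p_1^\star$, while $f(0)>0$. Hence $f$ has a second fixed point, which gives a second NE.

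If $r^2>\gamma_1\min\{1,\gamma_2\}$, take $\varphi_1'$ close to $-1$ and $|\varphi_2'|$ close to $\max\{1,\gamma_2\}$. Then $|f'(p_1^\star)|>1$, and the same argument gives a fixed point $x\ne p_1^\star$ of $f\circ f$. Start the best-response dynamics with $(p_1,p_2)=(x,p_2^\star)$. Then $p_1=x$ after every fourth round and $p_1=p_1^\star$ after every odd round. This proves (c). ∎

## Appendix C: Proof of Proposition 4

The proof uses the index method, as in the analysis of Cournot equilibria in [17].

**The Jacobian.** For a fixed $\alpha_n\in(0,1)$, the least feasible power is the larger of

$$J_n\Bigl(\mathbf p,\ \delta_n^2+\frac{\sigma_n^2}{1-\alpha_n}\Bigr)\qquad\text{and}\qquad\frac{Y_n}{\alpha_nW_{nn}}-[\mathbf F\mathbf p]_n . \tag{13}$$

The first increases strictly to infinity as $\alpha_n\to1$. The second is strictly decreasing and tends to infinity as $\alpha_n\to0$. So $\mathcal B_n(\mathbf p)$ is their common value at their unique crossing.

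Differentiating (8) gives $\partial J_n/\partial p_m=[\boldsymbol\Omega(\mathbf u)]_{n,m}$ and $\partial J_n/\partial\nu=\gamma_n/G_{nn}$, both at the MMSE filter. The derivatives of the two expressions in (13) with respect to $\alpha_n$ are therefore $\xi_n$ and $-\psi_n$, where

$$\xi_n=\frac{c_n}{G_{nn}(1-\alpha_n)^2}>0,\qquad \psi_n=\frac{Y_n}{\alpha_n^2W_{nn}}>0 .$$

By the implicit function theorem, $\mathcal B$ is smooth for $\mathbf p>\mathbf 0$, and

$$d\mathcal B_n=[\boldsymbol\Omega(\mathbf u)\,d\mathbf p]_n+\xi_n\,d\alpha_n=-[\mathbf F\,d\mathbf p]_n-\psi_n\,d\alpha_n .$$

Put $\theta_n=\xi_n/(\xi_n+\psi_n)$, which agrees with (5) for a single antenna. Eliminating $d\alpha_n$ shows that row $n$ of $\mathbf I-\mathcal B'(\mathbf p)$ is row $n$ of $\theta_n(\mathbf I+\mathbf F)+(1-\theta_n)(\mathbf I-\boldsymbol\Omega(\mathbf u))$. By multilinearity,

$$
\det(\mathbf I-\mathcal B'(\mathbf p))=\sum_{S\subseteq\mathcal N}\ \prod_{n\in S}\theta_n\prod_{n\notin S}(1-\theta_n)\ \det\mathbf K_S(\mathbf u). \tag{14}
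$$

**Sufficiency.** Every NE is an operating point with $\nu_n=\delta_n^2+\sigma_n^2/(1-\alpha_n)$, so its filters belong to $\mathcal U$. They satisfy $\rho(\boldsymbol\Omega(\mathbf u))<1$, which gives $\det\mathbf K_\emptyset(\mathbf u)>0$. Under (9), the determinant (14) is thus positive at every NE. Theorem 1, applied on the box (7), shows that there is exactly one NE.

**Necessity.** Suppose that $\det\mathbf K_S(\mathbf u)<0$ at an operating point $(\mathbf p,\boldsymbol\nu)$. Choose $\boldsymbol\theta\in(0,1)^N$ so close to the indicator vector of $S$ that the right side of (14) is negative. For $\alpha_n\in(0,1)$, set

$$\delta_n^2=\nu_n/2,\qquad\sigma_n^2=(1-\alpha_n)\nu_n/2,\qquad Y_n=\alpha_nT_n(\mathbf p).$$

Both expressions in (13) then equal $p_n$, so $\mathbf p$ is an NE with filters $\mathbf u$. Furthermore,

$$\frac{\xi_n}{\psi_n}=\frac{\gamma_n\nu_nW_{nn}}{2G_{nn}T_n}\cdot\frac{\alpha_n}{1-\alpha_n}.$$

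We can therefore choose each $\alpha_n$ to produce the prescribed $\theta_n$. The determinant at this NE is negative, so by Theorem 1 it is not the only NE.

**Special cases.** For (a), $\boldsymbol\Omega$ does not depend on $\mathbf u$. Step 6 of Appendix B produces any required $\boldsymbol\theta$ without changing the noise levels.

For (b), the matrix $\mathbf K_S(\mathbf I-\boldsymbol\Omega)^{-1}$ has identity rows outside $S$. Hence (9) says that all principal minors of $(\mathbf I+\mathbf F)(\mathbf I-\boldsymbol\Omega)^{-1}$ are nonnegative. Let $\mathbf G=[G_{mn}]$, $\mathbf D=\mathrm{diag}(G_{nn})$, $\boldsymbol\Gamma=\mathrm{diag}(\gamma_n)$ and $\boldsymbol\Lambda=(\mathbf I+\boldsymbol\Gamma^{-1})\mathbf D$. Then $\mathbf I-\boldsymbol\Omega=\boldsymbol\Gamma\mathbf D^{-1}(\boldsymbol\Lambda-\mathbf G)$ and

$$(\mathbf I+\mathbf F)(\mathbf I-\boldsymbol\Omega)^{-1}=\mathbf D^{-1}\boldsymbol\Lambda\,\bigl[(\boldsymbol\Lambda-\mathbf G)^{-1}-\boldsymbol\Lambda^{-1}\bigr]\,\mathbf D\boldsymbol\Gamma^{-1}.$$

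Positive diagonal factors preserve the signs of principal minors. So (9) holds exactly when the symmetric matrix in brackets is positive semidefinite. The matrix $\boldsymbol\Lambda-\mathbf G$ is congruent to a symmetric matrix similar to $\mathbf I-\boldsymbol\Omega$, and is thus positive definite. Since inversion reverses the semidefinite order, the condition is $\mathbf G\succeq0$.

For (c), $\det\mathbf K_\emptyset>0$, and $\det\mathbf K_{\{1\}}=1+[\mathbf F]_{1,2}[\boldsymbol\Omega]_{2,1}>0$. The same holds for $S=\{2\}$. The remaining determinant is $1-W_{12}W_{21}/(W_{11}W_{22})$. ∎

## Appendix D: Proof of Proposition 6

**Best responses.** Let $\mathbf R_n=\sum_{m\ne n}p_m\mathbf H_{mn}\mathbf v_m\mathbf v_m^H\mathbf H_{mn}^H$. Formulas (3) and (4) hold for any fixed beams. We claim that the optimal choices are exactly those in which $\mathbf u_n$ and $\mathbf v_n$ equal, up to phase, one eigenvector of $\mathbf R_n$ for its least eigenvalue.

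Under baseband combining, $T_n=p_n+\operatorname{tr}\mathbf R_n$ does not depend on these vectors. The stated choices are precisely the maximizers of $Z_n=p_n|\mathbf u_n^H\mathbf v_n|^2-2\mathbf u_n^H\mathbf R_n\mathbf u_n$ for $p_n>0$. Under RF combining, the required power is $\varphi(\mathbf u_n^H\mathbf R_n\mathbf u_n)/|\mathbf u_n^H\mathbf v_n|^2$, where

$$\varphi(X)=\tfrac12\Bigl(X+3+\sqrt{(3X+1)^2+8}\Bigr)$$

is strictly increasing for $X\ge0$. The claim follows in both cases.

The optimal power $\beta(\mathbf R_n)$ is continuous in $\mathbf R_n$. At the optimum, $2/Z_n+1/T_n=1$ and $Z_n\le T_n$, so $Z_n\le3\le T_n$. This gives

$$|\beta(\mathbf R_n)-3|\le2\operatorname{tr}\mathbf R_n\le\frac1{160}\max_mp_m. \tag{15}$$

In particular, all powers at an NE lie in $[2.9,3.1]$.

**Construction.** We reduce from 3SAT with three distinct variables per clause [18]. Each variable $i$ is represented by a pair that receives no interference, so that every beam $\mathbf v_i=(v_{i1},v_{i2})^T$ is optimal for it. We use *tests* of the form $\Phi=\sum_i|\mathbf f_i^H\mathbf v_i|^2$, of two kinds.

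- Each variable has the four tests $|v_{i1}+\omega v_{i2}|^2$ with $\omega^4=1$.
- Each clause has one test. It is the sum of $|v_{i1}|^2$ over its positive literals and $|v_{i2}|^2$ over its negative literals.

Let $\mathbf e_1,\mathbf e_2$ be the standard basis. For each test, add three pairs $\mathsf a,\mathsf b,\mathsf c$ with

$$\mathbf H_{\mathsf{ab}}=\mathbf H_{\mathsf{bc}}=\mathbf H_{\mathsf{ca}}=\epsilon\mathbf I,\qquad\mathbf H_{i\mathsf a}=1.1\,\epsilon\,\mathbf e_1\mathbf f_i^H .$$

All other cross channels vanish. The construction has polynomial size. It obeys the stated interference bound because $\sum_i\|\mathbf f_i\|^2\le3$.

Suppose all powers are positive. The beams of $\mathsf b$ and $\mathsf c$ are optimal exactly when $\mathbf v_{\mathsf b}\perp\mathbf v_{\mathsf a}$ and $\mathbf v_{\mathsf c}\perp\mathbf v_{\mathsf b}$. In $\mathbb C^2$ this makes $\mathbf v_{\mathsf c}$ parallel to $\mathbf v_{\mathsf a}$, so

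$$\mathbf R_{\mathsf a}=\epsilon^2\bigl(p_{\mathsf c}\mathbf v_{\mathsf a}\mathbf v_{\mathsf a}^H+y\,\mathbf e_1\mathbf e_1^H\bigr),\qquad y=1.21\sum_ip_i|\mathbf f_i^H\mathbf v_i|^2 .$$

For $\mathbf v_{\mathsf a}$ to be an eigenvector, we need $y=0$, or $\mathbf v_{\mathsf a}$ parallel to $\mathbf e_1$, or $\mathbf v_{\mathsf a}$ parallel to $\mathbf e_2$. In the first two cases its eigenvalue is strictly the larger one. Hence the three beams can be simultaneously optimal if and only if $y\ge p_{\mathsf c}$. In that case $(\mathbf v_{\mathsf a},\mathbf v_{\mathsf b},\mathbf v_{\mathsf c})=(\mathbf e_2,\mathbf e_1,\mathbf e_2)$ is optimal.

**An NE gives a satisfying assignment.** At an NE every test satisfies

$$\Phi\ge\frac{2.9}{1.21\times3.1}>\frac34 .$$

The four tests of variable $i$ then bound the real and imaginary parts of $\bar v_{i1}v_{i2}$ by $1/8$ in absolute value. Thus $|v_{i1}|^2|v_{i2}|^2\le1/32$. The larger factor is at least $1/2$, so the smaller is at most $1/16$. Declare variable $i$ true when $|v_{i1}|>|v_{i2}|$. A clause with three false literals would have $\Phi\le3/16$, so every clause is satisfied.

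**A satisfying assignment gives an NE.** Use the beam $\mathbf e_1$ for true variables, $\mathbf e_2$ for false variables, and $(\mathbf e_2,\mathbf e_1,\mathbf e_2)$ in every triple. Set $\mathbf u_n=\mathbf v_n$. Every test now has $\Phi\ge1$.

With these beams fixed, (15) shows that $\mathbf p\mapsto(\beta(\mathbf R_n))_n$ maps $[2.9,3.1]^N$ into itself. By Theorem 1 it has a fixed point. There, every triple has $y\ge1.21\times2.9>3.1\ge p_{\mathsf c}$. All beams and powers are therefore optimal, and with $\alpha_n=1/T_n$ the profile is an NE. ∎

## References

[1] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[2] S. Timotheou, I. Krikidis, G. Zheng, and B. Ottersten, "Beamforming for MISO interference channels with QoS and RF energy transfer," *IEEE Trans. Wireless Commun.*, vol. 13, 2014.

[3] Q. Shi, W. Xu, T.-H. Chang, Y. Wang, and E. Song, "Joint beamforming and power splitting for MISO interference channel with SWIPT: An SOCP relaxation and decentralized algorithm," *IEEE Trans. Signal Process.*, vol. 62, 2014.

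[4] Z. Zong *et al.*, "Optimal transceiver design for SWIPT in K-user MIMO interference channels," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[5] R. A. Iltis, S.-J. Kim, and D. A. Hoang, "Noncooperative iterative MMSE beamforming algorithms for ad hoc networks," *IEEE Trans. Commun.*, vol. 54, 2006.

[6] J.-S. Pang, G. Scutari, F. Facchinei, and C. Wang, "Distributed power allocation with rate constraints in Gaussian parallel interference channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] L. Dong, "Transmission game in MIMO interference channels with radio-frequency energy harvesting," arXiv:1703.09670, 2017.

[8] H. Chen, Y. Ma, Z. Lin, Y. Li, and B. Vucetic, "Distributed power control in interference channels with QoS constraints and RF energy harvesting: A game-theoretic approach," arXiv:1602.06365, 2016.

[9] W. R. Mann, "Mean value methods in iteration," *Proc. Amer. Math. Soc.*, vol. 4, 1953.

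[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[11] F. Rashid-Farrokhi, L. Tassiulas, and K. J. R. Liu, "Joint optimal power control and beamforming in wireless networks using antenna arrays," *IEEE Trans. Commun.*, vol. 46, 1998.

[12] I. W. Sandberg and A. N. Willson, Jr., "Some theorems on properties of DC equations of nonlinear networks," *Bell Syst. Tech. J.*, vol. 48, 1969.

[13] Y. Bramoullé, R. Kranton, and M. D'Amours, "Strategic interaction and networks," *Amer. Econ. Rev.*, vol. 104, 2014.

[14] P. Naghizadeh and M. Liu, "Provision of public goods on networks: On existence, uniqueness, and centralities," arXiv:1604.08910, 2016.

[15] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Max-min fairness linear transceiver design for a multi-user MIMO interference channel," *IEEE Trans. Signal Process.*, vol. 61, 2013.

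[16] C. W. Sung and K.-K. Leung, "A generalized framework for distributed power control in wireless networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] C. D. Kolstad and L. Mathiesen, "Necessary and sufficient conditions for uniqueness of a Cournot equilibrium," *Rev. Econ. Stud.*, vol. 54, 1987.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
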